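\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\tb}{\tau_{\rm b}}
\newcommand{\tc}{\tau_{\rm c}}

\title{A Sharp Hardness Threshold for Error Bound Constants\\ of a Class of Smooth Cone-Affine Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huy, Hung, Tuyen and Tuan extended the classification of affine inclusions with a global error bound from the second-order cone to all smooth cones. We show that the constants in these bounds cannot be estimated efficiently, unless ${\rm P}={\rm NP}$. Fix $p\in(1,\infty)$, $p\ne2$, and put $\beta=|1/p-1/2|$. Let $K\subset\R\times\R^m$ be the usual $p$-cone if $p<2$, and the $p$-cone rescaled to be inscribed in the second-order cone if $p>2$. For a non-zero orthogonal projector $P$, the best Euclidean error bound constants of $(1,Px)\in K$ and $(t,Px)\in K$ lie between $1$ and $\sqrt2\,m^\beta$. For every $\varepsilon\in(0,\beta/2)$, we prove that it is NP-hard to distinguish constants at most $m^\varepsilon$ from constants at least $m^{\beta-\varepsilon}$. For the second-order cone, any finite best constant of a rational affine inclusion can be compared with a given rational number in polynomial time.
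\end{abstract}

\section{Introduction}

Let $p\in(1,\infty)$, let $m$ be a positive integer, and set
\begin{equation}\label{cone}
K:=\{(t,u)\in\R\times\R^m:\ t\ge\theta\|u\|_p\},\qquad
\theta:=\max\{1,m^{1/2-1/p}\},\qquad \beta:=\Big|\frac1p-\frac12\Big|.
\end{equation}
Here $\theta$ is the least factor for which $K$ is contained in the second-order cone. For $p\le2$, $K$ is the usual $p$-cone. Given a linear map $A$ and a vector $b$, consider the inclusion
\begin{equation}\label{inclusion}
Ax+b\in K,
\end{equation}
whose solution set $S$ we suppose to be nonempty. Its \emph{best error bound constant} is
\[
\tau:=\inf\{\alpha\ge0:\ d(x,S)\le\alpha\,d(Ax+b,K)\ \text{ for all }x\},
\]
where distances are Euclidean. Thus \eqref{inclusion} has a global error bound exactly when $\tau<\infty$.

For polyhedral cones, finiteness of $\tau$ is Hoffman's theorem \cite{Hoffman}. Criteria for general cones were given by Robinson \cite{Robinson} and by Burke and Deng \cite{BD}. Ng and Yang \cite{NY} determined when $\tau$ is finite for the second-order cone. Huy, Hung, Tuyen and Tuan \cite[Section 5]{HHTT} extended this classification to all smooth cones, a class that contains \eqref{cone}, and proposed applications to $p$-cones as a next step. When a Lipschitz bound is unavailable, optimal H\"older exponents for $p$-cones are known from Lindstrom, Louren\c{c}o and Pong \cite{LLP}.

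Applications usually need the size of $\tau$, since it governs penalty parameters and convergence rates. We therefore ask whether the positive cases of the classification can be supplemented by a good, efficiently computable estimate of $\tau$. Two simple families will suffice to answer this question. For a non-zero matrix $U$ with $m$ rows, they are
\begin{align}
(1,Ux)&\in K,\label{ball}\\
(t,Ux)&\in K,\label{conic}
\end{align}
in the unknowns $x$ and $(t,x)$, respectively. We denote their best constants by $\tb(U)$ and $\tc(U)$. Both inclusions satisfy the Slater condition, with an explicit Slater point. They have global error bounds by Theorem 5.2(i) and Theorem 5.1 of \cite{HHTT}, respectively.

The closest hardness results that we know concern polyhedra. Khachiyan \cite{Khachiyan} and Tun\c{c}el \cite{Tuncel} proved that the condition measures $\chi$ and $\bar\chi$ are NP-hard to approximate, and Pe\~na, Vera and Zuluaga \cite{PVZ} related these measures to Hoffman constants. Those quantities are governed by nearly singular submatrices and can be exponentially large, whereas the constants in our hard instances never exceed $\sqrt{2m}$. Li, Liu and You \cite{LLY} proved APX-hardness for Lipschitz constants of parametric quadratic programs. For $p$-cones, Blanco, Magron and Mart\'inez-Ant\'on \cite{BMM} gave complexity bounds for the feasibility problem. Related extremal problems for $p$-norms are studied in \cite{BV,DTV,GRSW}. The NP-hardness factors obtained there are constants, and \cite{BV} reaches almost polynomial factors under a stronger assumption. We know of no earlier hardness result for the error bound constant of a single $p$-cone constraint.

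We obtain the following results.

\medskip
$\bullet$ For a non-zero orthogonal projector $P$, both $\tb(P)$ and $\tc(P)$ lie in $[1,\sqrt2\,m^\beta]$. For each fixed $p\ne2$ and $0<\varepsilon<\beta/2$, it is NP-hard to distinguish the case where both are at most $m^\varepsilon$ from the case where both are at least $m^{\beta-\varepsilon}$ (Theorem \ref{main}). The rescaling in \eqref{cone} cannot be omitted for $p>2$ (Remark \ref{unscaled}).

\medskip
$\bullet$ For \eqref{ball} with arbitrary $U\ne0$, the reciprocal of the smallest positive singular value estimates $\tb(U)$ within a factor $\sqrt2\,m^\beta$. If $p\ne2$ and ${\rm P}\ne{\rm NP}$, no polynomial-time estimate has a smaller exponent (Corollary \ref{approx}). A corresponding threshold holds for the worst-case contraction factor of alternating projections between $K$ and a subspace $\R\times L$ (Corollary \ref{altproj}).

\medskip
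$\bullet$ For $p=2$ and any rational inclusion \eqref{inclusion} with a global error bound, the inequality $\tau\le\alpha$ is decidable in polynomial time for rational $\alpha$ (Proposition \ref{soc}). This follows quickly from a theorem of Grigoriev and Pasechnik \cite{GP}.

\medskip
The reduction is deterministic and does not use the PCP theorem. We build a chain of identical convex functions that passes a solution of a satisfiability problem from one end to the other. If there is no solution, every link damps its input by an arbitrarily high fixed power of the problem size. Repeating coordinates turns this difference into a gap in $\tau$. Two ingredients are borrowed. Counting satisfied linear equations is familiar from the maximum feasible subsystem problem \cite{AK}, and localizing a power function by finite differences is the device behind B-splines and their fractional versions \cite{UB}.

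Section 2 lists notation and the results that we quote. Section 3 gives formulas and upper bounds for the constants. The chain is constructed in Section 4, and the lower bound is proved in Section 5. Section 6 records what remains open.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $A^*$ for the adjoint of $A$, and $P_C$ for the projection onto a closed convex set $C$. The normal cone is denoted by $N_C$, and the polar of $K$ by $K^\circ$. The conjugate exponent of $p$ is $q=p/(p-1)$. The function
\[
\phi_p(a):=|a|^{p-1}\operatorname{sign}a
\]
acts on vectors coordinatewise. Its inverse is $\phi_q$, and
\[
\nabla\big(\tfrac1p\|u\|_p^p\big)=\phi_p(u),\qquad
\langle\phi_p(u),u\rangle=\|u\|_p^p,\qquad \|\phi_p(u)\|_q=\|u\|_p^{p-1}.
\]
For $\|u\|_p=1$, the cone $N_K(1,u/\theta)$ is the ray through $(-1,\theta\phi_p(u))$. The cone $K^\circ$ consists of the nonnegative multiples of the vectors $(-1,v)$ with $\|v\|_q\le\theta$. For a non-zero subspace $L\subset\R^m$, put
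\begin{equation}\label{kappa}
\kappa_p(L):=\max_{u\in L\setminus\{0\}}\frac{\|\phi_p(u)\|}{\|P_L\phi_p(u)\|}.
\end{equation}

If \eqref{inclusion} satisfies the Slater condition or has a global error bound, then the Abadie constraint qualification holds \cite[Proposition 2 and Theorem 2]{BD}:
\begin{equation}\label{acq}
N_S(x)=A^*N_K(Ax+b)\qquad\forall x\in S.
\end{equation}
At a point of a closed convex set, the directional derivative of the projection is the projection onto the tangent cone \cite{Z}. In particular, if $N_K(z)$ is the ray through $y\ne0$ and $\langle y,e\rangle\ge0$, then
\begin{equation}\label{expansion}
P_K(z+\mu e)=z+\mu e-\mu\frac{\langle y,e\rangle}{\|y\|^2}\,y+o(\mu)\qquad(\mu\downarrow0).
\end{equation}

Complexity refers to the Turing model, with rational data in binary. The numbers $p$ and $\varepsilon$ are fixed and need not be rational. It is \emph{NP-hard to distinguish} two disjoint sets of instances if a polynomial-time map sends the yes-instances of an NP-complete problem into one set and the no-instances into the other. An algorithm \emph{approximates $\tau$ within a factor $F$} if it returns a number $\hat\tau$ with $\hat\tau\le\tau\le F\hat\tau$.

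We need two results from complexity theory. The first is that \emph{positive one-in-three satisfiability} is NP-complete (\cite{Schaefer}; \cite[Problem LO4]{GJ}). An instance is a list of triples of Boolean variables, and one asks for an assignment with exactly one true variable in each triple. The second is that real solvability of a fixed number of rational equations of degree at most two, in any number of unknowns, is decidable in polynomial time \cite{GP}.

\section{Properties of best error bound constants}

We first express the two constants in terms of normal vectors.

\begin{proposition}\label{formula}
Let $U\ne0$, $L={\rm Im}\,U$ and $V=\{\theta\phi_p(u):u\in L,\ \|u\|_p=1\}$. Then
\[
\tb(U)=\max_{v\in V}\frac{\sqrt{1+\|v\|^2}}{\|U^*v\|},\qquad
\tc(P_L)=\max_{v\in V}\sqrt{\frac{1+\|v\|^2}{1+\|P_Lv\|^2}}.
\]
These formulas remain valid if $\theta$ in \eqref{cone} is replaced by any positive number.
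\end{proposition}

\begin{proof}
The set $V$ is compact and does not meet $L^\perp$, so the maxima exist. Write either inclusion in the form \eqref{inclusion}. The corresponding maximum is
\[
\tau^*=\max\{\|y\|/\|A^*y\|:\ y=(-1,v),\ v\in V\}.
\]
The vectors $y$ occurring here generate exactly the rays $N_K(A\bar x+b)$ for which $A\bar x+b$ is a non-zero boundary point of $K$.

Take such a pair $\bar x,y$, and put $e=A^*y\in N_S(\bar x)$. For $\mu>0$ we have $d(\bar x+\mu e,S)=\mu\|e\|$, whereas \eqref{expansion} gives
\[
d(A(\bar x+\mu e)+b,K)=\mu\|e\|^2/\|y\|+o(\mu).
\]
Hence $\tau\ge\tau^*$.

Conversely, let $x\notin S$ and $\bar x=P_Sx$. We claim that $x-\bar x$ is a positive multiple of $A^*y$ for some $y\in N_K(A\bar x+b)$ with $\|y\|\le\tau^*\|A^*y\|$. If $A\bar x+b\ne0$, this follows from \eqref{acq}.

If $A\bar x+b=0$, we are dealing with \eqref{conic}. By \eqref{acq}, $x-\bar x$ is a positive multiple of $(-1,P_Lv')$ with $\|v'\|_q\le\theta$. Let $u$ maximize $\langle v',u\rangle$ subject to $u\in L$ and $\|u\|_p=1$. The Lagrange multiplier rule gives $P_Lv'=\mu P_Lv$, where $v=\theta\phi_p(u)\in V$ and $\mu\theta=\langle v',u\rangle\in[0,\theta]$. Thus $y=(-1,\mu v)$ lies in $K^\circ=N_K(0)$. Since $\|v\|\ge\|P_Lv\|$, the ratio $(1+\mu^2\|v\|^2)/(1+\mu^2\|P_Lv\|^2)$ is nondecreasing in $\mu\ge0$. This proves the claim.

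As $y\in K^\circ$ and $\langle y,A\bar x+b\rangle=0$, we conclude that
\[
\|y\|\,d(Ax+b,K)\ge\langle y,Ax+b\rangle=\langle A^*y,x-\bar x\rangle=\|A^*y\|\,d(x,S).
\]
Therefore $\tau\le\tau^*$.
\end{proof}

\begin{corollary}\label{bounds}
Let $K$ be given by \eqref{cone}.

(i) For every non-zero subspace $L\subset\R^m$, we have $1\le\kappa_p(L)\le m^\beta$ and
\[
\max\{1,\kappa_p(L)/\sqrt2\}\le\tc(P_L)\le\kappa_p(L)\le\tb(P_L)\le\sqrt2\,\kappa_p(L).
\]

(ii) If $\sigma$ is the smallest positive singular value of $U\ne0$, then
$1/\sigma\le\tb(U)\le\sqrt2\,m^\beta/\sigma$.
\end{corollary}

\begin{proof}
Let $v=\theta\phi_p(u)\in V$. Since $\|u\|\le\theta$, we have $\|P_Lv\|\ge\langle v,u\rangle/\|u\|\ge1$. Comparing the Euclidean norm with the $q$-norm gives $\|v\|\le m^\beta$, both for $p\le2$ and for $p>2$. Hence
\[
1\le\|P_Lv\|\le\|v\|\le m^\beta,
\]
and (i) follows from Proposition \ref{formula}. So does the upper bound in (ii), because $\|U^*v\|\ge\sigma\|P_Lv\|$.

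For the lower bound in (ii), choose a unit vector $e\perp{\rm Ker}\,U$ with $\|Ue\|=\sigma$. The solution set of \eqref{ball} is the sum of ${\rm Ker}\,U$ and a bounded set. Thus $d(\mu e,S)=\mu+O(1)$ as $\mu\to\infty$, while $d((1,\mu Ue),K)\le\mu\sigma$.
\end{proof}

\begin{remark}\label{unscaled}
Suppose that $p>2$ and that $\theta$ is replaced by $1$. Then $\|v\|\le\|v\|_q=1$ on $V$, so Proposition \ref{formula} gives $\tc(P_L)\le\sqrt2$ for every $L\ne\{0\}$. Theorem \ref{main} would be false for this cone, which explains the normalization in \eqref{cone}.
\end{remark}

For the second-order cone, arbitrary affine data can be handled.

\begin{proposition}\label{soc}
Let $p=2$. Given rational $A$, $b$ and $\alpha\ge0$ such that \eqref{inclusion} has a global error bound, one can decide in polynomial time whether $\tau\le\alpha$.
\end{proposition}

\begin{proof}
By \eqref{acq}, the points with projection $\bar x\in S$ are the points $\bar x+A^*y$ with $y\in N_K(A\bar x+b)$. Since $K^\circ=-K$, we have $\tau>\alpha$ if and only if there are $\bar x,y,z$ with
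\begin{gather*}
A\bar x+b\in K,\qquad -y\in K,\qquad z\in K,\qquad\langle y,A\bar x+b\rangle=0,\\
\|A^*y\|^2>\alpha^2\|A(\bar x+A^*y)+b-z\|^2.
\end{gather*}
Each membership in $K$ consists of one linear and one quadratic inequality. Introducing new unknowns, replace a condition $f\ge0$ by $f=a^2$, and a condition $f>0$ by $f=a^2$, $aa'=1$. We obtain nine quadratic equations, and \cite{GP} applies.
\end{proof}

\section{A Chain of Convex Functions Encoding Satisfiability}

Throughout this section, $p\in(1,2)$ and a positive integer $J$ are fixed, and $\phi=\phi_p$. We start with some scalar estimates.

\begin{lemma}\label{scalar}
Put $\psi(y,a):=\phi(y+a)+\phi(y-a)$. This function is odd and strictly increasing in $y$, and even in $a$.

(i) For $y\ge0$, we have $\psi(y,a)\le2y^{p-1}$. Consequently, $|\phi(a)-\phi(a')|\le2|a-a'|^{p-1}$ for all real $a,a'$.

(ii) If $|a|\ge2y>0$, then $\psi(y,a)\le4y|a|^{p-2}$. If $0\le y\le1$, then $\psi(y,1)\ge(p-1)y$.

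(iii) For an odd positive integer $k$ and $h>0$, let
\[
\Delta(\eta):=\sum_{l=0}^k(-1)^l\binom kl\phi\big(\eta+(2l-k)h\big).
\]
If $|\eta|\ge2kh$, then $|\Delta(\eta)|\le k!\,(2h)^k(|\eta|/2)^{p-1-k}$. Moreover, $\Delta(0)=c_kh^{p-1}$, where $c_k\ne0$ depends only on $k$ and $p$.
\end{lemma}

\begin{proof}
(i) For $|a|\le y$, use the concavity of $\phi$ on $[0,\infty)$. For $|a|>y$, subadditivity gives $\phi(|a|+y)-\phi(|a|-y)\le\phi(2y)\le2y^{p-1}$. The second assertion follows from $\phi(a)-\phi(a')=\psi(\frac{a-a'}2,\frac{a+a'}2)$.

(ii) Apply the mean value theorem. We have $\phi'\le2|a|^{p-2}$ on $[|a|/2,\infty)$, and $\phi'\ge(p-1)/2$ on $(0,2]$.

(iii) The first assertion follows from the mean value theorem for finite differences, since $|\phi^{(k)}(a)|\le k!\,|a|^{p-1-k}$ and all nodes lie within $|\eta|/2$ of $\eta$.

For the second, let $I_k=\int_0^\infty t^{-p}\sin^kt\,dt$. This integral converges absolutely. It is positive for odd $k$, as one sees by pairing consecutive intervals of length $\pi$. A change of variable gives $\int_0^\infty t^{-p}\sin(at)\,dt=I_1\phi(a)$. Taking imaginary parts in
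\[
\sum_{l=0}^k(-1)^l\binom kl e^{{\rm i}(2l-k)t}=(-2{\rm i}\sin t)^k
\]
and integrating against $t^{-p}$, we get $I_1c_k=\pm2^kI_k\ne0$.
\end{proof}

Now take an instance of positive one-in-three satisfiability with $n-1$ variables and $r$ triples. To a triple $\{i_1,i_2,i_3\}$ we attach the \emph{clause form} $x_{i_1}+x_{i_2}+x_{i_3}+x_n$ on $\R^n$. The instance is satisfiable if and only if some $\omega\in\{-1,1\}^n$ annihilates all clause forms: variable $i$ is true when $\omega_i=\omega_n$. We call such an $\omega$ a \emph{solution}.

For $i=1,\dots,n$, let $\mathcal F_i$ be the list consisting of the $r$ clause forms and the forms $x_i+x_{i'}$ and $x_i-x_{i'}$, $i'\ne i$. Put
\begin{gather*}
N:=2(n-1)+r=|\mathcal F_i|,\qquad s:=n-1+r,\\
h:=N^{-3},\qquad R:=N^{\lceil4/(2-p)\rceil},\qquad\Lambda:=N^3R,\qquad M:=\Lambda^J.
\end{gather*}
In particular, $R^{p-2}\le N^{-4}$. Let $k$ be the least odd integer with
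\begin{equation}\label{order}
N^k\ge\Lambda^{J+3}.
\end{equation}
Since $\Lambda$ is a fixed power of $N$, the number $k$ depends only on $p$ and $J$. By repeating triples, we may assume that $N$ exceeds any given constant depending only on $p$ and $J$. We do so from now on. The symbol $o(1)$ refers to $N\to\infty$, uniformly in the instance and in all vectors.

Define a linear map $H:\R^n\times\R^n\times\R^n\to\R^{m_0}$ by listing the entries of $H(x,y,z)$. For each $i=1,\dots,n$, they are:
\begin{enumerate}
\item[(a)] $y_i+Rf(x)$ and $y_i-Rf(x)$, for every $f\in\mathcal F_i$;
\item[(b)] $y_i-2x_i$, repeated $2s$ times;
\item[(c)] $\zeta_{il}:=y_i-x_i+(2l-k)hx_i+(-1)^lz_i$, repeated $\binom kl$ times, for $l=0,\dots,k$.
\end{enumerate}
Then $m_0=n(2N+2s+2^k)\le5N^2$, and every entry is at most $5R\|(x,y,z)\|_\infty$ in absolute value. If all entries lie in $[-1,1]$, then (a), (b) and (c) successively give $|y_i|\le1$, $|x_i|\le1$ and $|z_i|\le4$. Hence
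\begin{equation}\label{norms}
\|(x,y,z)\|_1\le\Lambda\|H(x,y,z)\|_\infty,\qquad
\|H(x,y,z)\|_1\le\Lambda\|(x,y,z)\|_\infty,\qquad (J+1)m_0\le\Lambda.
\end{equation}
One link of the chain is the convex function $G:=\frac1p\|H(\cdot)\|_p^p$. Its partial derivatives in $y$ and $z$ are
\begin{align}
G_{y_i}&=\sum_{f\in\mathcal F_i}\psi(y_i,Rf(x))+2s\,\phi(y_i-2x_i)+\sum_{l=0}^k\binom kl\phi(\zeta_{il}),\label{Gy}\\
G_{z_i}&=\sum_{l=0}^k(-1)^l\binom kl\phi(\zeta_{il}).\label{Gz}
\end{align}
The first sum in \eqref{Gy} essentially counts the forms that vanish at $x$. The sum \eqref{Gz} couples $x_i$ to $z_i$ appreciably only when $y_i$ is close to $x_i$. The next two lemmas make this precise.

\begin{lemma}\label{closed}
If the instance is unsatisfiable, then at every point $(x,y,z)$ and for every $i$,
\[
-z_iG_{z_i}\le|z_i|\big(|G_{y_i}|+N^{-k}|x_i|^{p-1}\big).
\]
\end{lemma}

\begin{proof}
Since $G_{z_i}$ is nondecreasing in $z_i$, the left-hand side is at most $|z_i|$ times the absolute value of $G_{z_i}$ at $z_i=0$. If $x_i=0$, that value is zero and we are done. Otherwise we may assume that $x_i=1$, because multiplying $(x,y,z)$ by a real number $\mu$ multiplies both sides by $|\mu|^p$. Put $\eta=y_i-1$ and $\delta=N^{-2}$, so that $2kh\le\delta$.

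\medskip\noindent{\bf Case 1.} $|\eta|>\delta$.

The value of $G_{z_i}$ at $z_i=0$ is $\Delta(\eta)$. By Lemma \ref{scalar}(iii),
\[
|\Delta(\eta)|\le k!\,4^k(\delta/2)^{p-1}(h/\delta)^k\le N^{-k}.
\]

\medskip\noindent{\bf Case 2.} $|\eta|\le\delta$ and $|z_i|\ge2\delta$.

Every $(-1)^l\zeta_{il}$ has the sign of $z_i$. Thus $z_iG_{z_i}\ge0$.

\medskip\noindent{\bf Case 3.} $|\eta|\le\delta$ and $|z_i|<2\delta$.

We claim that at most $s-1$ forms $f\in\mathcal F_i$ satisfy $|f(x)|<1/4$. At most one of the two numbers $1\pm x_{i'}$ can be so small. If there were $s$ such forms, they would therefore include all clause forms, and $x$ would be within $1/4$ of a sign vector $\omega$ in every coordinate. For each clause form, $f(\omega)$ would then be an even integer of absolute value less than $5/4$. So $\omega$ would be a solution, which is impossible.

Since $|\zeta_{il}|\le4\delta$, both $G_{z_i}$ and the last sum in \eqref{Gy} are $o(1)$. The claim and Lemma \ref{scalar}(i),(ii) yield
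\[
G_{y_i}\le2(s-1)(1+\delta)+8N(R/4)^{p-2}-2s(1-\delta)+o(1)=-2+o(1).
\]
Hence $|G_{z_i}|\le1\le|G_{y_i}|$, which completes the proof.
\end{proof}

\begin{lemma}\label{open}
Let $\omega$ be a solution, and let $x,y,z\in\R\omega$.

(i) The partial gradients $\nabla_xG$, $\nabla_yG$ and $\nabla_zG$ at $(x,y,z)$ belong to $\R\omega$.

(ii) If $\nabla_yG(x,y,z)=0$, then for every $i$,
\[
N^{-3}|x_i|^{p-1}\le|G_{z_i}|+2^{k+1}|z_i|^{p-1}.
\]
\end{lemma}

\begin{proof}
(i) Write $x=a\omega$ and $y=a'\omega$. In $\mathcal F_i$, the $n-1$ forms $x_i+\omega_i\omega_{i'}x_{i'}$ take the value $2a\omega_i$, and the other $s$ forms vanish. Thus the list of numbers $|f(x)|$, $f\in\mathcal F_i$, does not depend on $i$. By oddness of $\phi$, each of $G_{y_i}$ and $G_{z_i}$ is $\omega_i$ times a number independent of $i$. The same holds for the contribution of (b) and (c) to $G_{x_i}$.

It remains to consider the contribution of (a) to $\nabla_xG$. With the odd function $\chi(t)=\phi(Rt+a')+\phi(Rt-a')$ and the coordinate vectors $e_i$, it equals
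\[
R\sum_i\sum_{f\in\mathcal F_i}\chi(f(x))\nabla f
=R\chi(2a)\sum_i\sum_{i'\ne i}(\omega_ie_i+\omega_{i'}e_{i'})
=2(n-1)R\chi(2a)\,\omega.
\]

(ii) There is nothing to prove if $x_i=0$, so by homogeneity let $x_i=1$. Put $\eta=y_i-1$ and $b_l=(2l-k)h+(-1)^lz_i$. As $k$ is odd, $b_{k-l}=-b_l$. The equation $G_{y_i}=0$ therefore reads
\[
2s\,\psi(\eta,1)+(n-1)\psi(1+\eta,2R)+\frac12\sum_{l=0}^k\binom kl\psi(\eta,b_l)=0.
\]
The left-hand side is strictly increasing in $\eta$ and positive at $\eta=0$. Let $\eta_0=2N^{-4}/(p-1)$. By Lemma \ref{scalar}(ii) and $n-1\le s$, its value at $-\eta_0$ is at most $-2s(p-1)\eta_0+4sN^{-4}=0$. Hence $|\eta|\le\eta_0=o(1)\,h$. By \eqref{Gz} and Lemma \ref{scalar}(i),(iii),
\[
\big|G_{z_i}-c_kh^{p-1}\big|\le2^{k+1}\big(|\eta|^{p-1}+|z_i|^{p-1}\big).
\]
It follows that $|G_{z_i}|+2^{k+1}|z_i|^{p-1}\ge(|c_k|-o(1))h^{p-1}\ge h=N^{-3}$.
\end{proof}

We now join the links. Let $\lambda\in[1/N,1]$. This parameter will be used only to make the final subspace rational. For
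\[
w=(x^0,y^0,x^1,y^1,\dots,x^{J-1},y^{J-1},x^J)\in(\R^n)^{2J+1},
\]
with the convention $y^J=x^{J+1}=0$, define
\[
u^j(w):=H(x^j,y^j,\lambda x^{j+1})\quad(0\le j\le J),\qquad u(w):=(u^0(w),\dots,u^J(w)),
\]
and
\[
g(w):=\frac1p\|u(w)\|_p^p=\sum_{j=0}^JG(x^j,y^j,\lambda x^{j+1}),\qquad
E_j:=\|(u^j(w),\dots,u^J(w))\|_p.
\]
For all $w$ and $w'$,
\begin{equation}\label{pairing}
\langle\nabla g(w),w'\rangle=\langle\phi(u(w)),u(w')\rangle.
\end{equation}

\begin{proposition}\label{decay}
Assume that the instance is unsatisfiable. Let $1\le Q\le M$ and $\gamma\ge0$. Suppose that $E_0^{p-1}\le\gamma$ and
\[
\|\nabla_{y^j}g(w)\|_\infty\le\gamma Q^{-j},\qquad
\|\nabla_{x^{j+1}}g(w)\|_\infty\le\gamma Q^{-j}\qquad(0\le j<J).
\]
Then $Q^jE_j^{p-1}\le\Lambda^2Q\gamma$ for $0\le j\le J$.
\end{proposition}

\begin{proof}
Fix $j<J$ and put $z=\lambda x^{j+1}$. Let $w'$ be obtained from $w$ by replacing $x^0,y^0,\dots,x^j,y^j$ with zero. By \eqref{norms},
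\[
\|w'\|_1\le J\Lambda E_{j+1},\qquad\|z\|_1\le\Lambda E_{j+1},\qquad\|x^j\|_\infty^{p-1}\le\Lambda E_j^{p-1}.
\]
The blocks of $u(w')$ with index less than $j$ vanish, block $j$ is $H(0,0,z)$, and the later blocks agree with those of $u(w)$. Hence \eqref{pairing}, the hypothesis and Lemma \ref{closed} give
\begin{align*}
E_{j+1}^p&=\langle\nabla g(w),w'\rangle-\langle\nabla_zG(x^j,y^j,z),z\rangle\\
&\le\gamma Q^{-j}J\Lambda E_{j+1}+\Lambda E_{j+1}\big(\gamma Q^{-j}+N^{-k}\Lambda E_j^{p-1}\big).
\end{align*}
By \eqref{order}, $\Lambda^2N^{-k}Q\le1/2$. We obtain
\[
Q^{j+1}E_{j+1}^{p-1}\le(J+1)\Lambda Q\gamma+\tfrac12Q^jE_j^{p-1},
\]
an inequality which is trivial when $E_{j+1}=0$. Induction gives $Q^jE_j^{p-1}\le2(J+1)\Lambda Q\gamma\le\Lambda^2Q\gamma$.
\end{proof}

\begin{proposition}\label{transmission}
If $\omega$ is a solution, then there is a point $w$ with $x^0=\omega$ such that all partial gradients of $g$ at $w$ other than $\nabla_{x^0}g$ vanish, and
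\[
\|\nabla_{x^0}g(w)\|_\infty\le\Lambda^2,\qquad\|u^J(w)\|_\infty^{p-1}\ge M^{-4}.
\]
\end{proposition}

\begin{proof}
Minimize $g$ over the points $w$ with $x^0=\omega$ and all other blocks in $\R\omega$. A minimizer exists by \eqref{norms}. Its partial gradients other than $\nabla_{x^0}g$ are orthogonal to $\omega$ by minimality, and parallel to $\omega$ by Lemma \ref{open}(i). So they vanish.

Write $x^j=a_j\omega$. Replacing $y^j$ and all later variables with zero does not change $u^0,\dots,u^{j-1}$. Minimality thus gives $E_j\le\|H(x^j,0,0)\|_p\le\Lambda|a_j|$. By H\"older's inequality and \eqref{norms},
\begin{equation}\label{load}
\|\nabla_xG(x^j,y^j,\lambda x^{j+1})\|_\infty\le\Lambda E_j^{p-1}\le\Lambda^2|a_j|^{p-1}.
\end{equation}
For $j=0$, this is the first required inequality.

For $j<J$, the equation $\nabla_{x^{j+1}}g=0$ and \eqref{load} with index $j+1$ imply
\[
\|\nabla_zG(x^j,y^j,\lambda x^{j+1})\|_\infty\le\lambda^{-1}\Lambda^2|a_{j+1}|^{p-1}\le\Lambda^3|a_{j+1}|^{p-1}.
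\]
Lemma \ref{open}(ii) now yields
\[
|a_j|^{p-1}\le N^3(\Lambda^3+2^{k+1})|a_{j+1}|^{p-1}\le\Lambda^4|a_{j+1}|^{p-1}.
\]
Since $a_0=1$, we get $|a_J|^{p-1}\ge\Lambda^{-4J}=M^{-4}$. Finally, the entries of $u^J(w)$ of type (b) have absolute value $2|a_J|$.
\end{proof}

\section{Hardness of Global Error Bound Constants for Smooth Cone-Affine Inclusions}

We can now show that the range in Corollary \ref{bounds}(i) is essentially all that a polynomial-time algorithm can guarantee, unless ${\rm P}={\rm NP}$.

\begin{theorem}\label{main}
Fix $p\in(1,\infty)\setminus\{2\}$ and $\varepsilon\in(0,\beta/2)$, and let $K$ be given by \eqref{cone}. Given a non-zero rational orthogonal projector $P$ of order $m$, it is NP-hard to distinguish between the following two cases:

(i) $\tb(P)\ge m^{\beta-\varepsilon}$ and $\tc(P)\ge m^{\beta-\varepsilon}$;

(ii) $\tb(P)\le m^{\varepsilon}$ and $\tc(P)\le m^{\varepsilon}$.
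\end{theorem}

\begin{proof}
Conjugate exponents have the same $\beta$. We therefore fix $1<p<2$ and prove the theorem for both $p$ and $q$. Use the construction of Section 4 with $J=\lceil10q/\varepsilon\rceil$, and set
\[
m:=m_0(1+M+\dots+M^J),\qquad D:=M^\beta.
\]
The number $m$ is bounded by a polynomial in $N$. For each of the two exponents, we will compute a rational basis of a subspace $L\subset\R^m$ such that the corresponding quantity $\kappa$ in \eqref{kappa} satisfies
\begin{equation}\label{gap}
\kappa\ge D^JM^{-4q}\ \text{ if the instance is satisfiable},\qquad
\kappa\le\Lambda^{4q}D\ \text{ otherwise}.
\end{equation}

This suffices. Indeed, $M^J\le m\le M^{J+1}$, so that $D^J\ge m^\beta/M$ and $\sqrt2\le M^{5q}\le m^{\varepsilon/2}$. Hence \eqref{gap} gives $\kappa\ge m^{\beta-\varepsilon/2}$ in the first case and $\kappa\le m^{\varepsilon/2}$ in the second. Corollary \ref{bounds}(i) then gives (i) and (ii), respectively, for $P=P_L$. This projector is computable in polynomial time from a rational basis.

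On vectors $v=(v^0,\dots,v^J)$ with blocks in $\R^{m_0}$, we use the mutually dual norms
\[
|v|_+:=\Big(\sum_{j=0}^JD^{2j}\|v^j\|^2\Big)^{1/2},\qquad
|v|_-:=\Big(\sum_{j=0}^JD^{-2j}\|v^j\|^2\Big)^{1/2}.
\]
Let $W$ be the space of all vectors $u(w)$, and let $W_0$ be the subspace obtained by requiring $x^0=0$. We record two observations.

First, let $w'$ be a coordinate vector belonging to $y^j$ or $x^{j+1}$. Then, by \eqref{norms},
\begin{equation}\label{test}
u(w')\in W_0,\qquad u(w')\text{ is supported on blocks }j\text{ and }j+1,\qquad\|u(w')\|_1\le2\Lambda.
\end{equation}

Second, let $\widetilde W$ and $\widetilde W_0$ be the spaces $W$ and $W_0$ for $\lambda=1$. They have rational bases computable in polynomial time. Since
\[
u^j(w)=\lambda^{-j}H(\lambda^jx^j,\lambda^jy^j,\lambda^{j+1}x^{j+1}),
\]
the space $W$ arises from $\widetilde W$ by multiplying block $j$ by $\lambda^{-j}$. Likewise, $W_0^\perp$ arises from $\widetilde W_0^\perp$ by multiplying block $j$ by $\lambda^j$.

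\medskip\noindent{\bf Case 1.} The exponent $p<2$.

Let $T$ replace each block $v^j$ with $M^j$ copies of $M^{-j/p}v^j$, and put $L=T(W)$. Choose $\lambda\in(1/N,1]$ so that $\lambda M^{1/p}$ is an integer power of $N$. Its exponent depends only on $p$ and $J$. By the second observation, a rational basis of $L$ is computable in polynomial time.

For $u,u'\in W$, direct calculation gives
\[
\|Tu'\|=|u'|_-,\qquad\|\phi(Tu)\|=|\phi(u)|_+,\qquad\langle\phi(Tu),Tu'\rangle=\langle\phi(u),u'\rangle.
\]
Consequently,
\[
\kappa_p(L)=\max_{u\in W\setminus\{0\}}\frac{|\phi(u)|_+}{\nu(u)},\qquad
\nu(u):=\max_{u'\in W\setminus\{0\}}\frac{\langle\phi(u),u'\rangle}{|u'|_-}.
\]

Suppose that the instance is satisfiable, and let $u=u(w)$ with $w$ from Proposition \ref{transmission}. For any $w'$ with first block $x'$, \eqref{pairing} and \eqref{norms} give
\[
\langle\phi(u),u(w')\rangle=\langle\nabla_{x^0}g(w),x'\rangle\le\Lambda^2\|x'\|_1\le\Lambda^3|u(w')|_-.
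\]
Thus $\nu(u)\le\Lambda^3\le M^3$, while $|\phi(u)|_+\ge D^JM^{-4}$. As $q>2$, the first bound in \eqref{gap} follows.

Suppose that the instance is unsatisfiable. Take any $u=u(w)\ne0$ and write $\nu=\nu(u)$. We have
\[
E_0^p=\langle\phi(u),u\rangle\le\nu|u|_-\le\nu\|u\|_p=\nu E_0.
\]
By \eqref{pairing} and \eqref{test}, the partial derivatives of $g$ in $y^j$ and $x^{j+1}$ are at most $2\Lambda\nu D^{-j}$ in absolute value. Proposition \ref{decay}, with $Q=D$ and $\gamma=2\Lambda\nu$, gives $D^jE_j^{p-1}\le2\Lambda^3D\nu$. Hence
\[
|\phi(u)|_+\le\sqrt{(J+1)m_0}\cdot2\Lambda^3D\nu\le\Lambda^4D\nu,
\]
which proves the second bound in \eqref{gap}.

\medskip\noindent{\bf Case 2.} The exponent $q>2$.

We pass to the orthogonal complement and reverse the multiplicities. Let $T'$ replace each block $v^j$ with $M^{J-j}$ copies of $M^{-(J-j)/q}v^j$, and put $L=T'(W_0^\perp)$. This space is non-zero, since $W_0\ne W$ by \eqref{norms}. Choose $\lambda\in(1/N,1]$ so that $\lambda M^{1/q}$ is an integer power of $N$. The common factor $M^{-J/q}$ does not affect $L$, so a rational basis is again computable in polynomial time.

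For $v,v'\in W_0^\perp$ and $\xi=\phi_q(v)$, we have
\[
\|T'v'\|=D^J|v'|_-,\qquad\|\phi_q(T'v)\|=D^{-J}|\xi|_+,\qquad\langle\phi_q(T'v),T'v'\rangle=\langle\xi,v'\rangle.
\]
By duality of the two norms,
\[
\nu'(\xi):=\max_{v'\in W_0^\perp\setminus\{0\}}\frac{\langle\xi,v'\rangle}{|v'|_-}=\min_{u\in W_0}|\xi-u|_+.
\]
Since $v=\phi(\xi)$, it follows that
\[
\kappa_q(L)=\max\big\{|\xi|_+/\nu'(\xi):\ \xi\ne0,\ \phi(\xi)\in W_0^\perp\big\}.
\]

Suppose that the instance is satisfiable, and let $\xi=u(w)$ with $w$ from Proposition \ref{transmission}. By \eqref{pairing}, $\phi(\xi)\in W_0^\perp$. The vector $\xi-(H(\omega,0,0),0,\dots,0)$ lies in $W_0$, so $\nu'(\xi)\le\Lambda\le M$. Since $1/(p-1)=q-1$, we also have $|\xi|_+\ge D^JM^{-4(q-1)}$. This gives the first bound in \eqref{gap}.

Suppose that the instance is unsatisfiable. Let $\xi\ne0$ satisfy $\phi(\xi)\in W_0^\perp$, and choose $u=u(w)\in W_0$ with $|\xi-u|_+=\nu:=\nu'(\xi)$. By Lemma \ref{scalar}(i), the entries of $\phi(u)-\phi(\xi)$ in the blocks with index at least $j$ are at most $2(\nu D^{-j})^{p-1}$ in absolute value. For $w'$ as in \eqref{test}, we therefore have
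\[
|\langle\nabla g(w),w'\rangle|=|\langle\phi(u)-\phi(\xi),u(w')\rangle|\le4\Lambda(\nu D^{-j})^{p-1}.
\]
Similarly,
\[
E_0^p=\langle\phi(u)-\phi(\xi),u\rangle\le2\nu^{p-1}\|u\|_1\le2\Lambda\nu^{p-1}E_0.
\]
Apply Proposition \ref{decay} with $Q=D^{p-1}$ and $\gamma=4\Lambda\nu^{p-1}$. It gives $(D^jE_j)^{p-1}\le\Lambda^4(D\nu)^{p-1}$. As $\|u^j\|\le E_j$, we conclude that
\[
|\xi|_+\le\nu+|u|_+\le\nu+(J+1)\Lambda^{4(q-1)}D\nu\le\Lambda^{4q}D\nu.
\]
This is the second bound in \eqref{gap}, and the theorem follows.
\end{proof}

\begin{remark}
Inclusion \eqref{conic} is positively homogeneous, so its best constant on any neighborhood of the origin equals $\tc(P)$. Theorem \ref{main} therefore applies also to the local error bounds of \cite[Theorem 4.1]{HHTT}.
\end{remark}

\begin{corollary}\label{approx}
Let $p\ne2$, let $K$ be given by \eqref{cone}, and let $0<\varepsilon<\beta$. For rational $U\ne0$, the constant $\tb(U)$ can be approximated in polynomial time within a factor $2m^\beta$. Unless ${\rm P}={\rm NP}$, neither $\tb(U)$ nor $\tc(U)$ can be approximated in polynomial time within a factor $m^{\beta-\varepsilon}$, even for orthogonal projectors $U$.
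\end{corollary}

\begin{proof}
By Corollary \ref{bounds}(ii), it is enough for the first assertion to compute a rational number in $[1/(\sqrt2\sigma),1/\sigma]$, which takes polynomial time. For the second, apply Theorem \ref{main} with a positive rational $\varepsilon'<\varepsilon/2$. An approximation within a factor $m^{\beta-\varepsilon}$ exceeds $m^{\varepsilon'}$ in case (i), and is at most $m^{\varepsilon'}$ in case (ii).
\end{proof}

We end with a consequence for algorithms. Given a non-zero subspace $L\subset\R^m$, put $X=\R\times L$ and $Z=X\cap K$. The worst-case contraction factor of alternating projections is
\[
\rho(L):=\sup_{z\in X\setminus Z}\frac{d(P_XP_Kz,Z)}{d(z,Z)}.
\]

\begin{corollary}\label{altproj}
Let $p\ne2$, let $K$ be given by \eqref{cone}, and let $0<\varepsilon<\beta$. We always have $1-\rho(L)\ge m^{-2\beta}/2$. Given a rational basis of $L$, it is NP-hard to distinguish $1-\rho(L)\le m^{-2\beta+\varepsilon}$ from $1-\rho(L)\ge m^{-\varepsilon}$.
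\end{corollary}

\begin{proof}
Write $\tau=\tc(P_L)$. Here $A=P_X$ and $S=Z+X^\perp$, so $d(z,Z)\le\tau\,d(z,K)$ on $X$. The usual argument for linear convergence \cite{BB} gives
\[
d(P_XP_Kz,Z)^2\le\|P_Kz-P_Zz\|^2\le d(z,Z)^2-d(z,K)^2\le(1-\tau^{-2})\,d(z,Z)^2.
\]
Conversely, by Proposition \ref{formula} there are $\bar z\in Z$ and a generator $y$ of the ray $N_K(\bar z)$ such that $e=P_Xy$ satisfies $\|y\|=\tau\|e\|$. By \eqref{expansion},
\[
P_XP_K(\bar z+\mu e)=\bar z+\mu(1-\tau^{-2})e+o(\mu).
\]
Since $e\in N_Z(\bar z)$, this shows that $\rho(L)\ge1-\tau^{-2}$. Altogether,
\[
\tfrac12\tau^{-2}\le1-\rho(L)\le\tau^{-2}.
\]
The first assertion now follows from $\tau\le\kappa_p(L)\le m^\beta$. The second follows from Theorem \ref{main} with $\varepsilon/3$ in place of $\varepsilon$, since $m$ can be taken as large as needed in the reduction.
\end{proof}

\section{Conclusions}

The classification in \cite{HHTT} is the same for every smooth cone, but the complexity of the best constants is not. Among the cones \eqref{cone}, finite constants can be compared with a rational number in polynomial time when $p=2$. For every other $p$, they are NP-hard to approximate within $m^{|1/p-1/2|-\varepsilon}$, even when the linear map is an orthogonal projector and a Slater point is known.

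We proved that this exponent is optimal for \eqref{ball} with arbitrary $U$ and for \eqref{conic} with projectors. For general data $(A,b)$ the lower bound still applies, but we have not given a matching algorithm. Our reduction also does not address the case ${\rm Im}\,A\cap K=\{0\}$, $b\in{\rm Im}\,A$, or the unscaled $p$-cone with $p>2$.

\end{document}
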